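\documentclass[final,leqno]{siamart171218}
\usepackage{amssymb,mathtools,algorithmicx,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\MI}{\mathsf I}
\newcommand{\FI}{\mathsf J}

\title{The optimal number of passes for deciding definiteness and for the value of generalized trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear-time algorithms for the generalized trust region subproblem (GTRS) rely on an eigenvalue routine that reads the data about $\epsilon^{-1/2}\log n$ times. We prove that this many passes are necessary, even when the answer is a single bit. Fix $\kappa>0$ and let $\epsilon$ be at least a small negative power of $n$. Every randomized algorithm with $n^{3/2-\kappa}$ bits of memory needs $\Omega(\epsilon^{-1/2}\log n)$ passes to decide with margin $\epsilon$ whether two symmetric matrices have a positive definite convex combination. The same holds for estimating, to accuracy $\epsilon$, the optimal value of a well-conditioned GTRS, a smallest eigenvalue or a spectral norm. The bound is attained with $n^{1+\kappa}$ bits. It places no restriction on what is stored or computed, and it also bounds the rounds of communication between one party holding the objective and another holding the constraint. The proof combines the Busemann--Straus--Grinberg inequality with a round elimination argument based on the logarithmic Sobolev inequality.
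\end{abstract}

\begin{keywords} generalized trust region subproblem, definite matrix pencil, eigenvalue estimation, streaming algorithms, communication complexity\end{keywords}

\begin{AMS} 90C20, 90C60, 65F15, 68Q17\end{AMS}

\section{Introduction}
This paper concerns the generalized trust region subproblem
\begin{eqnarray*}
{\rm(GTRS)}\qquad v^*=&\min&f(x):=x^TAx+2a^Tx\\
&{\rm s.t.}&h(x):=x^TBx+2b^Tx+d\le0,
\end{eqnarray*}
in which $A$ and $B$ are real symmetric matrices of order $n$, both possibly indefinite. The choice $h(x)=\|x\|^2-1$ gives the trust region subproblem (TRS).

Both problems owe their tractability to the S-lemma \cite{more,polik}. Hazan and Koren \cite{hk} solved the TRS approximately in time linear in the number of nonzero entries. Jiang and Li \cite{jl} did the same for the GTRS when some convex combination of $A$ and $B$ is positive definite, and they gave a linear-time routine that finds such a combination. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk} improved the running time, and Wang, Lu and K{\i}l{\i}n\c{c}-Karzan \cite{wlk} obtained linear convergence under further regularity. In the worst case these methods call an eigenvalue routine \cite{kw} that sweeps over the data about $\epsilon^{-1/2}\log n$ times.

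Lower bounds of this kind are known for algorithms that see the data only through matrix-vector products. They cover the TRS \cite{cd}, eigenvalue problems \cite{ser,bhsw} and linear systems \cite{dem}. But a sweep over the data can do much more than multiply: it can sample, sparsify, hash, or compute nonlinear statistics. The restriction is especially unnatural for the GTRS, which has two matrices. In splitting methods such as consensus ADMM \cite{hs}, each agent diagonalizes its own matrix, and it is the exchanges between agents that must be repeated. So it is natural to ask whether some other kind of algorithm can check the regularity condition of \cite{jl}, or find $v^*$, with fewer sweeps or exchanges.

In this paper we show that none can, unless it stores or sends nearly $n^{3/2}$ bits. One party holds $A$, another holds $B$, and both have unlimited computing power. If they exchange $C\ge n$ bits in total, then to distinguish $\lambda_{\min}(A+B)\ge\epsilon$ from $\lambda_{\min}(A+B)\le-\epsilon$ they need
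\[
\Omega\left(\frac1{\sqrt\epsilon}\log\frac{c_0\,\epsilon^4n^{3/2}}{C}\right)
\]
rounds, where $c_0>0$ is an absolute constant. This determines, up to a constant factor, the number of passes for the regularity condition, for the optimal value, and for extreme eigenvalues and singular values (Theorem \ref{thm:tasks}).

The proof gives the parties two random subspaces of dimension slightly below $n/2$. Under one hypothesis the subspaces are independent. Under the other they contain two nearly equal hidden vectors. We first show that a round multiplies the information about these vectors by at most $1+O(\sqrt\epsilon)$ and adds $O(C/n)$. Bounding progress towards a hidden vector round by round is the strategy of \cite{ser,kaw}, and Radon transforms entered communication complexity in \cite{kr}. The sharp factor comes here from an inequality of Busemann, Straus and Grinberg.

The main difficulty is that this says nothing about a one-bit answer. The information bound exceeds $C/n\ge1$, and it must, because a single normal vector of one subspace already reveals more than a bit about the hidden vector. What the bound does imply is that the listener's log-likelihood ratio is close to a Lipschitz function of her own subspace. If that subspace were still uniformly distributed, concentration of measure would finish the proof. However, her earlier messages have conditioned it on an event of probability about $2^{-C}$, on which Lipschitz functions need not concentrate. We restore concentration by appending to her previous message a number of simulated samples of the hypothesis and of the next message. The last round can then be removed, and the cost of the samples does not compound as further rounds are removed. Conditioning on samples to create independence is the pinning argument of \cite{montanari,rt}. Extra messages that keep a protocol well behaved are used in \cite{gstw}.

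Section 2 fixes the model and states the results. Section 3 develops the ingredients of the proof. Section 4 proves the main theorems, gives the matching algorithm and compares with earlier bounds. Section 5 concludes.

\textbf{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The orthogonal projector onto $V$ is $P_V$. The unit sphere of $\mathbb R^n$ is $\mathcal S$, and $\mathcal G$ is the set of $k$-dimensional subspaces. Integrals over $\mathcal S$ and $\mathcal G$ use the invariant probability measures. Logarithms are natural, $\MI(\cdot\,;\cdot)$ is mutual information, and $\|\cdot\|_1$ is the total variation norm of a signed measure.

\section{Main results}
We first describe the model and the two known inequalities that we use, and then state our theorems.

\subsection{Preliminary}
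The regularity condition of \cite{jl} is the following.

\begin{asmp}\label{asmp}
For a given $\xi>0$, we have $\lambda_{\min}(B)\le-\xi$, and $\mu A+(1-\mu)B\succeq\xi I$ for some $\mu\in(0,1]$.
\end{asmp}

The size of an instance is $\phi=\|A\|+\|B\|+\|a\|+\|b\|+|d|+1$. All data, including $\epsilon$, are binary fractions with $O(\log n)$ bits.

A \emph{streaming algorithm} reads the entries of the input in a fixed order, in several passes, with limited memory. In a \emph{protocol} with $r$ rounds and $C$ bits, Alice and Bob alternate in sending $r$ self-delimiting messages, of total length at most $C$ on every input. The answer is a function of the messages. In both models computation and random bits are free, and the answer must be correct with probability at least $2/3$. Suppose that Alice's entries precede Bob's in the stream. Then an algorithm with $p$ passes and $s$ bits of memory gives a protocol with $2p$ rounds and $2ps$ bits, in which the parties pass the memory back and forth.

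For a function $g$ on $\mathcal S$, let $Rg(V)$ be its average over $\mathcal S\cap V$. For a function $p$ on $\mathcal G$, let $R^*p(v)$ be its average over the subspaces that contain $v$. These operators are adjoint.

\begin{lem}[Busemann and Straus \cite{bs}, Grinberg \cite{grinberg}]\label{lem:bsg}
For $0<k<n$ and measurable $g\ge0$,
\[
\Big(\int_{\mathcal G}(Rg)^n\Big)^{1/n}\le\Big(\int_{\mathcal S}g^{n/k}\Big)^{k/n}.
\]
\end{lem}

This functional form is inequality (3.19) in \cite{rubin}.

We differentiate along rotations. For a smooth function $p$ on $\mathcal G$, let $\nabla p(V)$ be the skew-symmetric matrix with
\[
\langle\nabla p(V),\Omega\rangle=\frac{d}{ds}\,p(e^{s\Omega}V)\Big|_{s=0}\quad\text{for all skew-symmetric }\Omega.
\]
The logarithmic Sobolev inequality on $SO(n)$ \cite[Theorem 5.16]{meckes}, applied to the function $O\mapsto p(OV_0)$ for a fixed $V_0\in\mathcal G$, reads as follows.

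\begin{lem}\label{lem:lsi}
Every smooth positive probability density $p$ on $\mathcal G$ satisfies
\[
\int p\log p\le\frac2{n-2}\int p\,\|\nabla\log p\|_F^2 .
\]
\end{lem}

Let $V$ be uniform on $\mathcal G$, and let $Y$ take finitely many values, with smooth positive probabilities $\Pp(y\mid V)$. Its Fisher information is $\FI(Y;V)=\E\|\nabla\log\Pp(Y\mid V)\|_F^2$. Applying Lemma \ref{lem:lsi} to the conditional density of $V$ given $Y$, we get
\begin{equation}\label{eq:lsi}
\MI(Y;V)\le\frac{2}{n-2}\,\FI(Y;V).
\end{equation}
We say that a smooth positive kernel $Q(u\mid y,V)$, with finitely many outcomes for each $y$, has \emph{cost} at most $\Phi$ if
\[
\sum_uQ(u\mid y,V)\,\|\nabla\log Q(u\mid y,V)\|_F^2\le\Phi\quad\text{for all }y\text{ and }V.
\]
If $U$ is drawn from such a kernel, then
\begin{equation}\label{eq:add}
\FI(Y,U;V)\le\FI(Y;V)+\Phi,
\end{equation}
because the cross term vanishes by $\sum_u\nabla Q(u\mid y,V)=0$. For the same reason, $i$ independent samples from $Q$ have cost at most $i\Phi$.

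\subsection{Statement of the bounds}
All our lower bounds come from the following \emph{subspace angle problem} $({\rm SA}_\epsilon)$. Alice holds a symmetric matrix $X$ and Bob a symmetric matrix $X'$. There are nonzero subspaces $V$ and $W$ with $\|X-P_V\|\le\epsilon$ and $\|X'-P_W\|\le\epsilon$, and one of two cases holds:
\[
\text{far: }\lambda_{\max}(P_V+P_W)\le2-16\epsilon,\qquad
\text{near: }\lambda_{\max}(P_V+P_W)\ge2-2\epsilon.
\]
The parties must decide which. The inputs determine the case, since $\lambda_{\max}(X+X')$ is at most $2-14\epsilon$ in the first and at least $2-4\epsilon$ in the second.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for all $0<\epsilon\le10^{-4}$ and $C\ge n$, every protocol for $({\rm SA}_\epsilon)$ with $r$ rounds and $C$ bits satisfies
\[
r\ge\frac1{73\sqrt\epsilon}\,\log\frac{c_0\,\epsilon^4n^{3/2}}{C}.
\]
\end{thm}

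We apply it to four tasks. In a protocol, Alice holds $A$ (or $f$, or the first $n$ rows) and Bob holds the rest.
\begin{enumerate}
\item[(i)] \emph{Regularity.} Given $\|A\|,\|B\|\le1$, decide whether Assumption \ref{asmp} holds with $\xi=\epsilon$, or some unit vector $x$ has $x^TAx\le-\epsilon$ and $x^TBx\le-\epsilon$. In the second case (GTRS) is unbounded below.
\item[(ii)] \emph{Optimal value.} Given an instance of (GTRS) with $\phi\le9$ that satisfies Assumption \ref{asmp} with $\xi=1/4$, find $v^*$ to within $\epsilon$.
\item[(iii)] \emph{Smallest eigenvalue.} Given $\|A\|,\|B\|\le1$, find $\lambda_{\min}(A+B)$ to within $\epsilon$.
\item[(iv)] \emph{Spectral norm.} Given a $2n\times n$ matrix of norm at most $2$, find its norm to within $\epsilon$.
\end{enumerate}

\begin{thm}\label{thm:tasks}
There is an absolute constant $c_1>0$ with the following property. Fix $0<\kappa<1/4$, let $n$ be large, and let $n^{-c_1\kappa}\le\epsilon\le10^{-4}$. Each of the tasks {\rm(i)--(iv)} requires $\Omega(\kappa\,\epsilon^{-1/2}\log n)$ passes with $n^{3/2-\kappa}$ bits of memory, and can be solved in $O(\epsilon^{-1/2}\log n)$ passes with $n^{1+\kappa}$ bits. The same holds for protocols, with rounds in place of passes and total communication in place of memory.
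\end{thm}

\section{Ingredients}
This section prepares the proof of Theorem \ref{thm:main}. Since $C\ge n$, that theorem is empty unless $\epsilon^4\sqrt n>1/c_0$. We therefore assume that $\epsilon^4\sqrt n$ exceeds a large absolute constant. Put
\[
\delta=24\sqrt\epsilon,\qquad k=\lfloor(1-\delta)n/2\rfloor,\qquad\gamma=\frac{n-k}{k}.
\]
Then $\delta\le0.24$, $n/k\le3$ and $1\le\gamma\le e^{3\delta}=e^{72\sqrt\epsilon}$.

\subsection{Hard instances and smoothing}
We define two laws for $(V,W)\in\mathcal G^2$. Under $\Pp_0$ the subspaces are independent and uniform. Under $\Pp_1$ we draw independent standard Gaussian vectors $x,z\in\mathbb R^n$ and set
\begin{equation}\label{eq:plant}
x'=\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,z,\qquad v=x/\|x\|,\qquad w=x'/\|x'\|.
\end{equation}
We then draw $V\ni v$ and $W\ni w$ uniformly and independently. Let $\Theta$ be a fair bit, and let $\Pp$ be the law under which $(V,W)$ is drawn from $\Pp_\Theta$. All three laws have uniform marginals. They are invariant under a common rotation of $V$ and $W$, and under exchanging the parties.

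The parties receive noisy projectors. Let $G$ and $G'$ be independent $n\times n$ standard Gaussian matrices, and let $\sigma=\epsilon/(6\sqrt n)$. Alice's input $X$ is the symmetric part of $P_V+\sigma G$, rounded to $\lceil2\log_2n\rceil$ binary places. Bob's input $X'$ is obtained in the same way from $P_W+\sigma G'$.

\begin{lem}\label{lem:gap}
With probability at least $29/30$, the pair $(X,X')$ is a far instance of $({\rm SA}_\epsilon)$ under $\Pp_0$, and a near instance under $\Pp_1$.
\end{lem}
\begin{proof}
For an $m\times n$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$. If $m\ge n$, the same bound holds for the event that the smallest is below $\sqrt m-\sqrt n-t$ \cite{ds}. The estimates below thus fail with probability $O(e^{-c\epsilon n})$ for an absolute constant $c>0$.

We have $\|\sigma G\|,\|\sigma G'\|\le3\sigma\sqrt n=\epsilon/2$, and rounding adds at most $1/(2n)\le\epsilon/2$ in norm.

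Under $\Pp_0$, write $V=\ker G_1$ and $W=\ker G_2$, where $G_1$ and $G_2$ are independent $(n-k)\times n$ Gaussian matrices. Each has norm at most $2\sqrt n$. Stacked, they have at least $(1+\delta)n$ rows, so their smallest singular value is at least $\delta\sqrt n/3$. Hence
\[
2I-P_V-P_W\succeq\frac{G_1^TG_1+G_2^TG_2}{4n}\succeq\frac{\delta^2}{36}I=16\epsilon I .
\]

Under $\Pp_1$ we have $w^T(2I-P_V-P_W)w={\rm dist}(w,V)^2\le\epsilon\|z\|^2/\|x'\|^2\le2\epsilon$.
\end{proof}

For random variables defined under both laws, let $\Delta(\cdot)\in[0,1]$ denote the total variation distance between their joint distributions under $\Pp_0$ and $\Pp_1$. Take a protocol for $({\rm SA}_\epsilon)$, and let $\Pi_t$ be its first $t$ messages. By Lemma \ref{lem:gap}, the probabilities of the answer ``near'' under $\Pp_1$ and $\Pp_0$ differ by at least $1/3-1/15$. So we can fix the random bits of the protocol in such a way that
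\begin{equation}\label{eq:adv}
\Delta(\Pi_r)\ge1/4 .
\end{equation}

The protocol is now deterministic. The event $\Pi_t=\pi$ therefore says that $P_V+\sigma G$ and $P_W+\sigma G'$ lie in two sets that depend only on $\pi$. Thus
\begin{equation}\label{eq:prod}
\Pp(\Pi_t=\pi\mid V,W)=p_\pi(V)\,q_\pi(W),
\end{equation}
where $p_\pi(V)$ and $q_\pi(W)$ are the Gaussian probabilities of the two sets. We discard transcripts for which one of the sets is Lebesgue null, so all factors are smooth and positive. A message from Bob leaves $p_\pi$ unchanged and splits $q_\pi$ into a sum, and similarly for Alice.

\begin{lem}\label{lem:fisher}
Let $\Phi=100\,nC/\epsilon^2$. Under $\Pp_1$ and under $\Pp$, and for every $t$, both $\FI(\Pi_t;V)$ and $\FI(\Pi_t;W)$ are at most $\Phi$.
\end{lem}
\begin{proof}
Let $\mathcal E$ be the event for $G$ whose probability is $p_\pi(V)$. As a function of the mean $P_V$, the logarithm of this probability has gradient $\E[G\mid\mathcal E]/\sigma$. For every matrix $H$, Jensen's inequality gives
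\[
\E[\langle H,G\rangle\mid\mathcal E]\le\log\E[e^{\langle H,G\rangle}\mid\mathcal E]\le\tfrac12\|H\|_F^2+\log(1/p_\pi(V)).
\]
Taking $H=\E[G\mid\mathcal E]$ shows that $\|\E[G\mid\mathcal E]\|_F^2\le2\log(1/p_\pi(V))$. The rotation $e^{s\Omega}$ moves $P_V$ with velocity $\Omega P_V-P_V\Omega$, whose Frobenius norm is at most $\|\Omega\|_F$. So $\|\nabla\log p_\pi\|_F^2\le2\sigma^{-2}\log(1/p_\pi)$, and likewise for $q_\pi$. The entropy of $\Pi_t$ given $(V,W)$ is at most $C\log2$. By \eqref{eq:prod},
\begin{equation}\label{eq:score}
\E\norm{\nabla\log p_{\Pi_t}(V)+\nabla\log q_{\Pi_t}(W)}_F^2\le4\sigma^{-2}C\log2\le\Phi .
\end{equation}
Rotation invariance gives $\Pp(\pi\mid OV)=\E[p_\pi(OV)q_\pi(OW)\mid V]$ for every rotation $O$, under either law. Differentiating shows that $\nabla\log\Pp(\Pi_t\mid V)$ is the conditional expectation, given $(\Pi_t,V)$, of the sum in \eqref{eq:score}. Jensen's inequality and symmetry complete the proof.
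\end{proof}

Our induction will append a message to a truncated protocol. An \emph{extension at time $t$} is a random variable $U$ drawn from a kernel of cost at most $\Phi$ that depends only on $\Pi_t$ and on the subspace of the party who sent message $t$. The same kernel is used under both hypotheses, and there is no bound on the length of $U$. Extensions exist only in the analysis, so they may depend on the exact subspace. The pair $Y=(\Pi_t,U)$ again has the product form \eqref{eq:prod}, with the kernel absorbed into the sender's factor.

\subsection{Information about the hidden vectors}
Let $Y$ be a transcript, with or without an extension, and let $p_y$ and $q_y$ be its factors. Define
\[
\bar p_y=p_y\Big/\!\int p_y,\qquad\bar q_y=q_y\Big/\!\int q_y,\qquad\alpha_y=R^*\bar p_y,\qquad\beta_y=R^*\bar q_y .
\]
Then $\alpha_y$ and $\beta_y$ are continuous positive probability densities on $\mathcal S$. Since $\Pp_0(y)=\int p_y\int q_y$, we have
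\begin{equation}\label{eq:vw}
\Pp_1(Y=y\mid v,w)=\Pp_0(y)\,\alpha_y(v)\,\beta_y(w).
\end{equation}
Let $Tg(v)=\E_1[g(w)\mid v]$. In the same way,
\begin{equation}\label{eq:view}
\Pp_0(y\mid V)=\Pp_0(y)\,\bar p_y(V),\qquad\Pp_1(y\mid V)=\Pp_0(y)\,\bar p_y(V)\,RT\beta_y(V).
\end{equation}
So $RT\beta_y(V)$ is Alice's likelihood ratio. We measure what each party has revealed about its hidden vector by
\[
D_V(Y)=\E_1\log\alpha_Y(v),\qquad D_W(Y)=\E_1\log\beta_Y(w).
\]
The next lemma converts Lemma \ref{lem:bsg} into an entropy inequality by the duality of \cite{cc}. Mutual information in this subsection is taken under $\Pp_1$.

\begin{lem}\label{lem:gain}
We have $D_V(Y)\le\gamma D_W(Y)+\MI(Y;V)/k$, and the same inequality holds with $V$ and $W$ exchanged.
\end{lem}
\begin{proof}
Fix $y$ and put $L_y=\Pp_1(y)/\Pp_0(y)$. Given $Y=y$, the pair $(V,v)$ has density
\[
\nu(V,v)=\bar p_y(V)\,T\beta_y(v)/L_y
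\]
with respect to the invariant law of pairs with $v\in V$. Its marginal densities are $\nu_1=\bar p_y\,RT\beta_y/L_y$ on $\mathcal G$ and $\nu_2=\alpha_y\,T\beta_y/L_y$ on $\mathcal S$. By H\"older's inequality and Lemma \ref{lem:bsg},
\[
\E_1\bigg[\frac{\nu_1^{1-1/n}\nu_2^{k/n}}{\nu}\,\Big|\,Y=y\bigg]
=\int_{\mathcal G}\nu_1^{1-1/n}R(\nu_2^{k/n})
\le\Big(\int_{\mathcal G}\big(R(\nu_2^{k/n})\big)^n\Big)^{1/n}\le1 .
\]
So the logarithm of the ratio has nonpositive mean. We average over $y$ and use $\E_1\log\nu_1(V)=\MI(Y;V)$ to obtain
\[
\frac knD_V(Y)\le\frac{n-k}{n}\,\E_1\log T\beta_Y(v)+\frac{\MI(Y;V)}n
+\Big[\frac kn\,\E_1\log L_Y-\E_1\log RT\beta_Y(V)\Big].
\]
Here $\E_1\log L_Y\ge0$ is the relative entropy of $\Pp_1$ with respect to $\Pp_0$ on $Y$. By \eqref{eq:view}, $\E_1\log RT\beta_Y(V)$ is the relative entropy on $(Y,V)$, which is at least as large. Hence the bracket is nonpositive. Finally, \eqref{eq:vw} gives
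\[
\E_1\frac{T\beta_Y(v)}{\beta_Y(w)}=\sum_y\Pp_0(y)\int\alpha_y\,T\beta_y=\sum_y\Pp_1(y)=1,
\]
so $\E_1\log T\beta_Y(v)\le D_W(Y)$. Multiplying by $n/k$ gives the first inequality, and the second follows by symmetry.
\end{proof}

\begin{lem}\label{lem:info}
Let $M=1400\,r\gamma^rC/(n\epsilon^2)$. If Bob sends message $t\le r$ and $U$ is an extension at time $t$, then $D_W(\Pi_t,U)+2\le M$.
\end{lem}
\begin{proof}
Both $D_V$ and $D_W$ vanish on the empty transcript. A message from Bob does not change $\alpha_Y$, and so does not change $D_V$. By Lemma \ref{lem:gain}, the new value of $D_W$ is at most $\gamma D_V+C/k$. The case of Alice is symmetric. By induction, both quantities are at most $(1+\gamma+\cdots+\gamma^{s-1})C/k$ after $s$ messages.

Now let $Y=(\Pi_t,U)$. Then $D_V(Y)=D_V(\Pi_{t-1})$. By \eqref{eq:lsi}, \eqref{eq:add} and Lemma \ref{lem:fisher}, we have $\MI(Y;W)\le4\Phi/(n-2)\le450C/\epsilon^2$. Lemma \ref{lem:gain} yields
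\[
D_W(Y)\le\frac{3C}{n}\Big(r\gamma^r+\frac{450}{\epsilon^2}\Big)\le M-2,
\]
where the last step uses $C\ge n$.
\end{proof}

\subsection{Eliminating one round}
We first show that $RT$ turns a bounded function into one whose logarithm is Lipschitz, with a constant independent of $n$.

\begin{lem}\label{lem:lip}
Let $\Lambda\ge1$ and let $g:\mathcal S\to[e^{-\Lambda},e^\Lambda]$ be measurable. Then $RTg$ is smooth, and $\|\nabla\log RTg\|_F\le6\Lambda/\sqrt\epsilon$ everywhere on $\mathcal G$.
\end{lem}
\begin{proof}
Fix $V$ and a skew-symmetric $\Omega$ with $\|\Omega\|_F=1$. All expectations in this proof are under $\Pp_1$ given $V$. Then $v$ is uniform on $\mathcal S\cap V$, the variable $\|x\|^2$ is $\chi^2_n$, and $v$, $\|x\|$ and $z$ are independent. We have $RTg(V)=\E g(w)$.

Replacing $V$ by $e^{s\Omega}V$ amounts to replacing $x$ by $e^{s\Omega}x$ in \eqref{eq:plant}. This only moves the conditional mean of the Gaussian vector $x'$, so $RTg$ is smooth. Differentiating the Gaussian density gives
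\[
\langle\nabla\log RTg(V),\Omega\rangle=\sqrt{\frac{1-\epsilon}{\epsilon}}\;\widetilde\E[z^T\Omega x],
\]
where $\widetilde\E$ is the expectation reweighted by $g(w)/\E g(w)\le e^{2\Lambda}$.

For every unit vector $u$ and integer $j\ge1$,
\[
\E(u^Tx)^{2j}\le(2j-1)!!\prod_{i=0}^{j-1}\frac{n+2i}{k+2i}\le(2j-1)!!\,3^j .
\]
The right side is the corresponding moment of a centered Gaussian of variance $3$, so $\E e^{(u^Tx)^2/8}\le2$. Now $\|\Omega x\|^2$ is a convex combination of squares $(u^Tx)^2$. Hence $\E e^{z^T\Omega x/2}=\E e^{\|\Omega x\|^2/8}\le2$, and Jensen's inequality gives
\[
\widetilde\E[z^T\Omega x]\le2\log\widetilde\E e^{z^T\Omega x/2}\le2(2\Lambda+\log2)\le6\Lambda .
\]
Taking the supremum over $\Omega$ finishes the proof.
\end{proof}

In the next two lemmas, Bob sends message $t$, the variable $U$ is an extension at time $t$, and $\Lambda\ge1$. We write $\Pi=\Pi_{t-1}$, and we let $m$ consist of message $t$ together with $U$, so that $Y=(\Pi,m)$. The first lemma says that Alice can simulate the pair $(\Theta,m)$ at a small cost.

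\begin{lem}\label{lem:kernel}
There is a kernel $Q(\theta,m\mid\pi,V)$ of cost at most $\Phi_0=36\Lambda^2/\epsilon$ with the following property. If $Z$ is drawn from $Q(\cdot\mid\Pi,V)$, then under $\Pp$ the laws of $(\Pi,V,Z)$ and $(\Pi,V,(\Theta,m))$ differ by at most $M/\Lambda$ in $\|\cdot\|_1$.
\end{lem}
\begin{proof}
For $y=(\pi,m)$, let $g_y$ be $\beta_y$ truncated to the interval $[e^{-\Lambda},e^\Lambda]$. Put
\[
\omega_{0,y}(V)=\int q_y,\qquad\omega_{1,y}(V)=RTg_y(V)\int q_y,
\]
and let $Q(\theta,m\mid\pi,V)$ be $\omega_{\theta,(\pi,m)}(V)$ divided by its sum over $(\theta,m)$. Then $\nabla\log Q$ equals $\nabla\log\omega$ minus its mean under $Q$. By Lemma \ref{lem:lip}, the cost of $Q$ is at most $\Phi_0$.

Let $\widehat\Pp$ be the finite measure on triples $(\theta,y,V)$ with density $\frac12p_\pi(V)\,\omega_{\theta,y}(V)$. By \eqref{eq:view}, the density of $\Pp$ is the same expression with $\beta_y$ in place of $g_y$. Together with \eqref{eq:vw}, this gives
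\[
2\|\Pp-\widehat\Pp\|_1\le\sum_y\Pp_0(y)\int\alpha_y\,T|\beta_y-g_y|
\le\Pp_1\big(\beta_Y(w)>e^\Lambda\big)+e^{-\Lambda}.
\]
Equation \eqref{eq:vw} also gives $\Pp_1(\beta_Y(w)<e^{-s})\le e^{-s}$ for all $s$. So the negative part of $\log\beta_Y(w)$ has mean at most $1$, and its positive part has mean at most $D_W(Y)+1$. By Markov's inequality and Lemma \ref{lem:info},
\[
2\|\Pp-\widehat\Pp\|_1\le\frac{D_W(Y)+2}{\Lambda}\le\frac M\Lambda .
\]
The kernel $Q$ is the conditional law of $(\theta,m)$ given $(\pi,V)$ under $\widehat\Pp$. The law of $(\Pi,V,Z)$ is therefore obtained from $\widehat\Pp$ by replacing its marginal on $(\pi,V)$ with that of $\Pp$. This changes $\widehat\Pp$ by at most $\|\Pp-\widehat\Pp\|_1$, and the triangle inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:elim}
There is a variable $U'$, which is an extension at time $t-1$ if $t>1$ and is empty if $t=1$, such that
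\[
\Delta(\Pi_t,U,V)\le\Delta(\Pi_{t-1},U',W)+\frac{2M}{\Lambda}+\frac{18\Lambda}{\sqrt{\epsilon n}} .
\]
\end{lem}
\begin{proof}
\textit{Choice of $U'$:}\quad
We work under $\Pp$. Let $Z_1,Z_2,\ldots$ be independent samples from $Q(\cdot\mid\Pi,V)$, independent of everything else given $(\Pi,V)$. Put $j=\lfloor\FI(\Pi;V)/\Phi_0\rfloor$. The chain rule, \eqref{eq:lsi} and \eqref{eq:add} give
\begin{align*}
\sum_{i=0}^{j}\MI(Z_{i+1};V\mid\Pi,Z_1,\ldots,Z_i)
&\le\MI(\Pi,Z_1,\ldots,Z_{j+1};V)\\
&\le\frac{2\big(\FI(\Pi;V)+(j+1)\Phi_0\big)}{n-2}\le\frac{4(j+1)\Phi_0}{n-2}.
\end{align*}
So there is an $i\le j$ such that $U'=(Z_1,\ldots,Z_i)$ and $Z=Z_{i+1}$ satisfy
\begin{equation}\label{eq:pin}
\MI(Z;V\mid\Pi,U')\le\frac{4\Phi_0}{n-2}.
\end{equation}
The kernel of $U'$ depends only on $(\Pi,V)$. Its cost is at most $j\Phi_0\le\Phi$, by Lemma \ref{lem:fisher}. If $t>1$, Alice sent message $t-1$, so $U'$ is an extension at time $t-1$. If $t=1$, then $\Pi$ is empty, so $j=0$ and $U'$ is empty.

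\textit{Comparison of the distances:}\quad
Consider three laws on tuples $(\pi,u',V,\theta,m)$. Let $\mu_1$ be the law of $(\Pi,U',V,\Theta,m)$, and let $\mu_2$ be the law of $(\Pi,U',V,Z)$. Let $\mu_3$ be obtained from $\mu_2$ by redrawing $V$ from its conditional law given $(\Pi,U')$. In $\mu_1$ and $\mu_2$, the coordinate $u'$ is drawn from the same kernel given $(\pi,V)$. So Lemma \ref{lem:kernel} gives $\|\mu_1-\mu_2\|_1\le M/\Lambda$. Pinsker's inequality and \eqref{eq:pin} give
\[
\|\mu_2-\mu_3\|_1\le\sqrt{\frac{8\Phi_0}{n-2}}\le\frac{18\Lambda}{\sqrt{\epsilon n}} .
\]

For a law $\mu$ on these tuples, define ${\rm adv}(\mu)=\|\mu(\theta=1,\cdot)-\mu(\theta=0,\cdot)\|_1$. Let ${\rm adv}'(\mu)$ be the same quantity after the coordinate $V$ is deleted. Both are $1$-Lipschitz in $\mu$. Under $\mu_3$, the subspace $V$ is drawn from a kernel that does not involve $\theta$. Hence ${\rm adv}(\mu_3)={\rm adv}'(\mu_3)={\rm adv}'(\mu_2)$, and
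\[
{\rm adv}(\mu_1)\le{\rm adv}'(\mu_1)+2\|\mu_1-\mu_2\|_1+\|\mu_2-\mu_3\|_1 .
\]
Because $\Theta$ is a fair bit, ${\rm adv}(\mu_1)=\Delta(Y,U',V)\ge\Delta(Y,V)$ and ${\rm adv}'(\mu_1)=\Delta(Y,U')$. Finally, by the product form, the conditional probability of $Y=y=(\pi,m)$ given $\Pi=\pi$, $U'$ and $W$ is $q_y(W)/q_\pi(W)$ under both hypotheses. Therefore $\Delta(Y,U')\le\Delta(\Pi,U',W)$.
\end{proof}

\section{Main theorems and a matching algorithm}
We can now remove the rounds one at a time. Every extension has cost at most the same number $\Phi$, so the same $M$ serves at every step.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:elim} also holds with the parties exchanged. Start with the empty extension at time $r$, and apply the lemma for $t=r,r-1,\ldots,1$ with $\Lambda=20rM$. The last step leaves the distance $\Delta(V)$ or $\Delta(W)$, and both are zero. By \eqref{eq:adv},
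\[
\frac14\le\Delta(\Pi_r)\le r\Big(\frac{2M}\Lambda+\frac{18\Lambda}{\sqrt{\epsilon n}}\Big)
=\frac1{10}+\frac{360\,r^2M}{\sqrt{\epsilon n}} .
\]
Substituting the value of $M$ gives $r^3\gamma^r\ge c\,\epsilon^{5/2}n^{3/2}/C$ for an absolute constant $c>0$. Since $\gamma\le e^{72\sqrt\epsilon}$ and $r^3\le6\epsilon^{-3/2}e^{r\sqrt\epsilon}$, we obtain
\[
e^{73r\sqrt\epsilon}\ge\frac c6\cdot\frac{\epsilon^4n^{3/2}}{C}.
\]
This is the claim, for any sufficiently small $c_0\le c/6$.
\end{proof}

For the upper bound we follow \cite{hk,jl} and test homogenized matrices with an eigenvalue routine. We replace their nested bisections by a grid, so that all tests share the same passes. Let
\[
\Gamma(\lambda,c)=\begin{pmatrix}\lambda d-c&(a+\lambda b)^T\\a+\lambda b&A+\lambda B\end{pmatrix}.
\]
In task (ii), the value $v^*$ and a minimizer $x^*$ are bounded by absolute constants \cite[Section 3]{jl}. The S-lemma gives $\lambda^*\ge0$ with $\Gamma(\lambda^*,v^*)\succeq0$, and $A+\lambda^*B\succeq0$ forces $\lambda^*\le\|A\|/\xi$. Let $\rho$ be an absolute constant that bounds $|v^*|$, $1+\|x^*\|^2$ and $\lambda^*$.

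\begin{algorithm}[!ht]
\caption{Estimate $v^*$ to within $\epsilon$}\label{alg}
\begin{algorithmic}[1]
\State take a dyadic grid on $[0,\rho]\times[-\rho,\rho]$ whose mesh is a small constant times $\epsilon$
\State draw $u$ uniformly from $\{-n,\ldots,n\}^{n+1}$, and let $\ell$ be a large constant times $\epsilon^{-1/2}\log n$
\For{$i=1:\ell+1$}
\State in one pass, compute $\Gamma(\lambda,c)^iu$ exactly for all grid points $(\lambda,c)$
\EndFor
\State accept $(\lambda,c)$ if $\Gamma(\lambda,c)+\frac{\epsilon}{2\rho}I$ is positive semidefinite on ${\rm span}\{\Gamma(\lambda,c)^iu:0\le i\le\ell\}$
\State \Return the largest $c$ in an accepted pair
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:tasks}]
\textit{Reductions:}\quad
We show that each task solves $({\rm SA}_\epsilon)$ after a local change of the inputs.

For (i) and (iii), take $A=(1-4\epsilon)I-X$ and $B=(1-4\epsilon)I-X'$. Both have norm at most $1$, and $\lambda_{\min}(B)\le-3\epsilon$. In the far case $A+B\succeq6\epsilon I$, so Assumption \ref{asmp} holds with $\xi=\epsilon$ and $\mu=1/2$. In the near case, a top unit eigenvector $x$ of $P_V+P_W$ has $x^TP_Vx\ge1-2\epsilon$ and $x^TP_Wx\ge1-2\epsilon$. Hence $x^TAx\le-\epsilon$ and $x^TBx\le-\epsilon$, and $\lambda_{\min}(A+B)\le-2\epsilon$.

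For (ii), add a scalar variable $s$ and take
\[
f(x,s)=-x^TXx+4s^2,\qquad h(x,s)=x^T(2I-X')x-s^2-1 .
\]
Then $\phi\le9$, and Assumption \ref{asmp} holds with $\xi=\mu=1/4$. The spectrum of $2I-X'$ lies in $[1-\epsilon,2+\epsilon]$. Let $\tau\in(0,4)$ be the maximum of $x^TXx/x^T(2I-X')x$. Then $v^*=\min_s\{4s^2-\tau(1+s^2)\}=-\tau$. In the far case $\tau\le1-14\epsilon/(2+\epsilon)$, and in the near case $\tau\ge1-4\epsilon/(1-\epsilon)$. These bounds differ by more than $2\epsilon$.

For (iv), stack $X$ on $X'$. The norm of this matrix is within $\sqrt2\,\epsilon$ of $\lambda_{\max}(P_V+P_W)^{1/2}$. So the two cases differ by at least $(14/\sqrt8-2\sqrt2)\epsilon>2\epsilon$.

\textit{Lower bound:}\quad
Take $c_1\le1/10$. We may assume that the algorithm makes $p\le\epsilon^{-1/2}\log n$ passes. It then gives a protocol with $r=2p$ and $C=2pn^{3/2-\kappa}$. For large $n$ we have $c_0\epsilon^4n^{3/2}/C\ge n^{\kappa/2}$, so Theorem \ref{thm:main} gives $r\ge\kappa\log n/(146\sqrt\epsilon)$. For protocols, apply Theorem \ref{thm:main} directly.

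\textit{Correctness of Algorithm \ref{alg}:}\quad
Fix a grid point, and let $e$ be a unit eigenvector for the smallest eigenvalue of $\Gamma=\Gamma(\lambda,c)$. Some coordinate of $e$ has modulus at least $(n+1)^{-1/2}$. Conditioning on the other coordinates of $u$ shows that $|e^Tu|\ge\frac12(n+1)^{-1/2}$ with probability at least $1-1/(2n+1)$. On this event $|e^Tu|/\|u\|=\Omega(n^{-2})$. Since $\|\Gamma\|=O(1)$, the usual Chebyshev estimate \cite{kw} gives a vector in the Krylov space whose Rayleigh quotient is at most $\lambda_{\min}(\Gamma)+\epsilon/(3\rho)$. With probability $1-O(\epsilon^{-2}/n)$ this holds at all grid points.

If $c\ge v^*+\epsilon$, the vector $(1,x^*)$ shows that $\lambda_{\min}(\Gamma)\le-\epsilon/\rho$, so $(\lambda,c)$ is rejected. The grid point nearest to $(\lambda^*,v^*)$ has $\lambda_{\min}(\Gamma)\ge-\epsilon/(2\rho)$, so it is accepted. The output is therefore within $\epsilon$ of $v^*$.

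\textit{Passes and memory:}\quad
There are $\ell+1$ passes. The algorithm stores $O(\ell\epsilon^{-2})$ vectors whose entries have $O(\ell\log n)$ bits, and each acceptance test concerns a rational matrix of order $\ell+1$. The memory is thus $n(\epsilon^{-1}\log n)^{O(1)}$, and so is the total communication of the corresponding protocol. This is at most $n^{1+\kappa}$ if $c_1$ is small enough.

The same eigenvalue routine solves the other tasks. For (i), apply it to $\mu A+(1-\mu)B$ on a grid of mesh at most $\epsilon/4$. For (iii), apply it to $A+B$. For (iv), apply it to the negative of the Gram matrix, using two passes for each product.
\end{proof}

Let us compare these bounds with the literature. The results of \cite{cd,ser,bhsw,dem} count matrix-vector products. Theorem \ref{thm:tasks} still applies when $n^{1/2-2\kappa}$ such products, with $O(\log n)$-bit vectors, are made in every pass, and when each party may factor or diagonalize its own matrix. Arjevani and Shamir \cite{as} bound the rounds of distributed convex optimization under a structural assumption on the iterates. Without that assumption their bound covers one round, and they ask for assumption-free bounds for several rounds.

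Kacham and Woodruff \cite{kaw} come closest to our setting. They show that with $n^{2-\kappa}$ linear measurements per round, recovering a planted rank-one matrix takes $\Omega(\log n/\log\log n)$ rounds. They allow more measurements than we do, with real coefficients. On the other hand, their messages are linear, their output is a matrix or a vector, and their bound has no factor $\epsilon^{-1/2}$. Ours gives $\Omega(\epsilon^{-1/2}\log n)$ rounds for the norm alone, with $n^{3/2-2\kappa}$ measurements per round whose coefficients have $O(\log n)$ bits.

Lower bounds for norms and for semidefiniteness are also known for linear sketches and linear queries \cite{lw,nsw,glwyz}. For unrestricted algorithms there are bounds for matrix rank, over finite fields \cite{ss} or with $o(\sqrt{\log n})$ passes \cite{ckpssy}, but these problems have no numerical margin. We know of no earlier lower bound for any of the tasks (i)--(iv) that grows polynomially with $1/\epsilon$ and holds for all algorithms with $n^{1+\Omega(1)}$ bits of memory.

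\section{Conclusion}
For memory between $n^{1+\kappa}$ and $n^{3/2-\kappa}$ bits, we have shown that $\Theta(\epsilon^{-1/2}\log n)$ passes are necessary and sufficient to check the regularity condition of the GTRS, to estimate its optimal value, and to estimate an extreme eigenvalue or singular value. In this range the eigenvalue routine inside the linear-time algorithms cannot be replaced by anything that reads the data asymptotically less often. The bound concerns passes and rounds, and is not a lower bound on time with random access to the input.

Two questions remain open. The exponent $3/2$ appears because the Lipschitz constant in Lemma \ref{lem:lip} is of order at least $C/n$ and must stay below $\sqrt n$. We expect Theorem \ref{thm:tasks} to hold up to $n^{2-\kappa}$ bits, but have not proved this. We also do not know whether $({\rm SA}_\epsilon)$ needs $\Omega(n/\sqrt\epsilon)$ bits when the number of rounds is unlimited.

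\end{document}
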